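# Zipper Sets beyond Sequences: A Frobenius Theorem for Soft Constraints of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsirelos, Narodytska and Walsh showed that the costs attained by a SEQBIN constraint with a monotone hard constraint fill an interval, or every second point of one, apart from a few values at each end. We prove a theorem of this kind for networks of any shape. Consider soft constraints of arity at most $r$ over arbitrary finite domains, such that changing one variable changes the cost by at most $\Delta$. Outside a margin of $O_r(\Delta^2\log^2\Delta)$ at each end of the range, the attainable costs coincide with a union of residue classes of moduli at most $\Delta$. The margin is optimal up to the logarithmic factor, and the proof is constructive. We then add hard constraints, boundedly many per variable, and determine exactly which finite constraint languages preserve this structure. When the arities and numbers of occurrences are fixed, the same condition separates polynomial time from NP-completeness for deciding whether a cost well between those of two given solutions is attained.

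## 1 Introduction

Many global constraints count how often a local condition fails. The least and greatest possible counts can often be found by standard optimization methods. Domain consistency asks for more, because we must also know which counts between them occur. The SEQBIN constraint [2] shows that this matters. Its first propagator assumed that they all do. Katsirelos, Narodytska and Walsh [1] found holes, and repaired the propagator by proving that the holes follow a rigid pattern when the hard constraint is monotone. Their proof works layer by layer along a sequence of binary constraints.

We show that the sequence is not needed. For soft constraints of bounded arity on any network, even a dense one, the holes are periodic except near the two ends. The width of the exceptional region depends only on the arity and on the largest effect $\Delta$ of a single variable, and in the worst case it is $\Delta^{2+o(1)}$. For instance, a graph of maximum degree $\Delta$ has a cut of every even size that is not within $O(\Delta^2\log^2\Delta)$ of zero or of the maximum cut, and of every such odd size if some degree is odd. We also find the exact replacement for monotonicity when each variable lies in boundedly many hard constraints from a finite language.

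## 2 Background

The variables $X=[X_1,\ldots,X_n]$ have finite domains $D(X_i)$. A *solution* is an assignment that satisfies all hard constraints. A soft constraint costs 1 when violated and 0 otherwise. Soft constraints may be repeated, which gives integer weights. A constraint is *domain consistent* (DC) if every value in every domain extends to a satisfying assignment. A relation is *monotone* if raising entries of an allowed tuple, in a fixed total order of the values, gives an allowed tuple.

For sets of integers we write $S+S'=\{s+s'\mid s\in S,\ s'\in S'\}$, and $kS$ for the sum of $k$ copies of $S$. Intervals consist of integers and logarithms are to base 2. The gcd of a set with no nonzero element is 0, and 0 divides only itself.

Let $F$ be an integer function of the variables. A *step* of $F$ is a difference $F(x')-F(x)$ where $x$ and $x'$ differ in at most one variable. The *modulus* $g(F)$ is the gcd of the steps. All values of $F$ are congruent modulo $g(F)$. We call $F$ an *$(r,\Delta)$-function* if it is a sum of integer functions of at most $r$ variables each and all its steps are at most $\Delta$. We assume $\Delta\ge2$. If $\rho$ assigns some of the variables, the *restriction* $F|_\rho$ is the resulting function of the others. It is again an $(r,\Delta)$-function, and its steps are steps of $F$.

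We use one result from additive number theory.

**Lemma 1 (Lev [6, Corollary 1]).** *Let $b,\ell\ge1$ and $m\ge3$ be integers with $b\ge2\lceil(\ell-1)/(m-2)\rceil$. Suppose that each of $S_1,\ldots,S_b\subseteq[0,\ell]$ has at least $m$ elements and lies in no arithmetic progression of difference greater than 1. Then $S_1+\cdots+S_b$ contains $b(m-1)+1$ consecutive integers.*

## 3 The NETCOUNT constraint

The NETCOUNT meta-constraint enforces one family of constraints and counts the violations of another.

**Definition 1.** *Let $B$ be a family of hard constraints and $C$ a family of soft constraints on $X$. Then* NETCOUNT$(N,X,C,B)$ *holds if and only if $X$ satisfies $B$ and violates exactly $N$ members of $C$. Its* cost set *is the set of numbers of violations attained by solutions of $B$.*

Up to adding 1 to $N$, SEQBIN is the case where $B$ and $C$ are binary constraints along a path. If the soft constraints have arity at most $r$ and each variable occurs in at most $\Delta$ of them, the number of violations is an $(r,\Delta)$-function.

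*Example 1.* Take a Boolean variable for each vertex of a graph, a soft equality for each edge, and no hard constraints. The cost set is the set of cut sizes. For a cycle it consists of all even numbers up to the length. For the clique on $\Delta+1$ vertices it is the sparse set $\{k(\Delta+1-k)\mid 0\le k\le\Delta+1\}$. □

For sequences, the closest result is Theorem 1 of [1]. Exact counting with automata and large increments is NP-hard [3]. For $r=1$ and no hard constraints, a cost set is a sumset, and long progressions in sumsets are well understood [4,5,6,7]. For $r=2$, the best studied cost is the number of edges in an induced subgraph. Alon, Krivelevich and Sudakov [8] found initial intervals of attainable values in graphs without large cliques or independent sets. Kwan, Sah, Sauermann and Sawhney [9] obtained almost the whole range for Ramsey graphs. Those graphs have $\Theta(\Delta^2)$ edges, so their theorem and ours cover different cases. We know of no earlier result with a nearly quadratic margin for general soft constraints of arity two or more.

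Until Section 3.7 there are no hard constraints, and implied constants depend only on $r$.

### 3.1 A polynomial representation of the cost

Choose a reference assignment, and rename values so that it gives 0 to every variable. A *literal* is a pair $X_i=v$ with $v\ne0$. A *monomial* is a set of literals on distinct variables. We identify a monomial with the assignment that makes its literals true and sets all other variables to 0. Möbius inversion gives

$$F(x)=\sum_{M\subseteq x}\hat F(M),\qquad \hat F(M)=\sum_{M'\subseteq M}(-1)^{|M\setminus M'|}F(M').$$

The *degree* of $F$ is the largest $|M|$ with $\hat F(M)\ne0$. Fixing variables to 0 deletes the monomials that mention them and leaves the other coefficients unchanged.

**Lemma 2.** *An $(r,\Delta)$-function $F$ has degree at most $r$. Its coefficients $\hat F(M)$, $M\ne\emptyset$, have absolute value at most $2^{r-1}\Delta$, and their gcd is $g(F)$.*

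*Proof.* Pair the terms of $\hat F(M)$ that differ in one chosen literal of $M$. For a function that does not depend on that variable, every pair cancels. This gives the degree bound. In general the pairing writes $\hat F(M)$ as a sum of $2^{|M|-1}$ steps. Conversely, every step is an integer combination of coefficients of nonempty monomials. □

### 3.2 Revisiting zipper sets

We first extend the zipper and i·zipper sets of [1].

**Definition 2.** *A finite set $S$ of integers is a* $(K,q)$-zipper *if for every $s\in S$ there is $g\in[1,q]$ such that $S$ contains every $t\equiv s\pmod g$ in $[\min S+K,\ \max S-K]$. We call $K$ the* margin.

Thus $S$ lies in a union of residue classes and, away from its ends, equals that union. Even a cost inside the margin forces a whole class to be attained in the middle. Theorem 1 of [1] implies that the cost sets of SEQBIN with monotone $B$ are $(4,2)$-zippers. Two examples limit what can hold in general.

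*Example 2 (the margin is at least quadratic).* Let $\Delta\ge3$ and $f=\Delta\sum_{i\le n}X_i+(\Delta-1)\sum_{i\le n}X'_i$ over Boolean variables. The Frobenius number $t=\Delta^2-3\Delta+1$ is not attained. For large $n$, the cost $t+\Delta!$ is attained, and it is congruent to $t$ modulo every $g\le\Delta$. So the cost set is not a $(K,\Delta)$-zipper for any $K\le t$. □

*Example 3 (the arity must be bounded).* Over $2n$ Boolean variables, take the soft constraints $X_i=0$ and one more soft constraint $\sum_iX_i\ne n$. Each variable occurs twice. The cost set is $[0,2n]\setminus\{n\}$, which has a single hole in the middle. □

### 3.3 Cost structure

Our main result is that, up to logarithms, nothing worse can happen.

**Theorem 1.** *For every $r\ge1$ there is a constant $C_r$ such that the set of values of every $(r,\Delta)$-function is a $(K,\Delta)$-zipper with $K\le C_r\Delta^2\log^2\Delta$.*

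The bound is independent of the number of variables and of the sizes of the domains.

We outline the proof. Fixing some variables can turn another variable into a *switch*, which adds a constant to the cost whatever the remaining variables do. Successive switches produce subset sums. Each fixed variable may use up $\Delta$ of the margin, and one switch may require $\Omega(\Delta)$ of them. On the other hand, Example 2 needs $\Omega(\Delta)$ switches before their sums contain a long interval. These facts suggest a cubic margin.

The key point is that the two difficulties cannot occur together. One parameter $\nu$ measures the variety of the steps. Section 3.4 shows that a switch needs only $O(\nu)$ variables. Section 3.5 shows that about $\Delta/\nu+\log\nu$ switches produce an interval. Section 3.6 removes the obstructions due to divisibility and moves this interval across the whole range.

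### 3.4 Size of switches

**Definition 3.** *A* switch *for a step $s$ of $F$ consists of a variable $X_i$, two values $\alpha,\beta$, and an assignment $\rho$ to some other variables, such that*
$$F|_{\rho,\,X_i=\beta}=F|_{\rho,\,X_i=\alpha}+s$$
*identically. Its* size *is the number of variables in $\rho$ plus one.*

*Example 4.* In Example 2 a single variable is a switch, but there are only four nonzero steps. In the clique of Example 1, a switch must fix all the other vertices. If $k$ of them take the value 1, it adds $\Delta-2k$, so there are many steps to choose from. □

**Lemma 3.** *Let $L$ be the set of steps of an $(r,\Delta)$-function $F$, and let $\nu=|2^rL|$. Every nonzero $s\in L$ has a switch of size at most $r^22^r\nu$.*

*Proof.* Let $s=F(x')-F(x)$, where $x'$ changes $X_i$ from $\alpha$ to $\beta$. The function $h=F|_{X_i=\beta}-F|_{X_i=\alpha}$ has degree at most $r-1$, and all its values lie in $L$.

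Suppose $h$ has degree $e\ge1$. Take a maximal family $M_1,\ldots,M_m$ of monomials of size $e$ that have nonzero coefficients and pairwise disjoint variables. Fix their $em$ variables as in $x$. By maximality the degree drops. This is the reduction of Nisan and Smolensky for decision trees (see [10]). After at most $r-1$ rounds, $h$ is constant, and the constant is $s$. It remains to prove that $m\le2^r\nu$ in every round.

Write $M_k=\{l_{k,1},\ldots,l_{k,e}\}$, and choose sets $Y_j\subseteq\{l_{1,j},\ldots,l_{m,j}\}$ for $j\in[1,e]$. By inclusion and exclusion,

$$\sum_{I\subseteq[1,e]}(-1)^{e-|I|}\,h\Big(\bigcup_{j\in I}Y_j\Big)\tag{1}$$

is the sum of the coefficients of the monomials in $\bigcup_jY_j$ that meet every $Y_j$. As $h$ has degree $e$, only monomials with exactly one literal in each $Y_j$ contribute. Hence (1) equals $\sum_{k:\,l_{k,1}\in Y_1}w_k$, where

$$w_k=\sum_{u_2\in Y_2,\ldots,u_e\in Y_e}\hat h(\{l_{k,1},u_2,\ldots,u_e\}).$$

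Choose $Y_2,\ldots,Y_e$ independently and uniformly at random. Condition on the membership of all literals except $l_{k,2},\ldots,l_{k,e}$. Then $w_k$ is a multilinear polynomial in the remaining $e-1$ membership bits, with top coefficient $\hat h(M_k)\ne0$. So $w_k\ne0$ with probability at least $2^{1-e}$. Fix a choice for which at least $m/2^r$ of the $w_k$ are nonzero.

Start with $Y_1$ selecting the negative $w_k$. Remove them one at a time, and then insert the positive ones. Each change strictly increases (1), so (1) takes more than $m/2^r$ values. All of them lie in $2^rL$, because $L=-L$ and $0\in L$. Hence $m\le2^r\nu$. □

### 3.5 Building an interval

The next lemma uses the translation argument of Erdős and Heilbronn [11] and Olson [12].

**Lemma 4.** *There is $c=c(r)\in(0,1]$ with the following property. Let $L=-L$ be a finite set of integers with $0\in L$ and $\gcd L=1$. Put $a=\max L$ and $\nu=|2^rL|$. For every finite nonempty set $S$ of integers, some $s\in L$ satisfies*
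$$|(S+s)\setminus S|\ \ge\ c\,\min\big(|S|,\ \sqrt{\nu|S|},\ a\big).$$

*Proof.* Let $\lambda(u)=|(S+u)\setminus S|$. Then $\lambda(u+v)\le\lambda(u)+\lambda(v)$. Since $\sum_u|S\cap(S+u)|=|S|^2$, at most $2|S|$ integers $u$ have $\lambda(u)\le|S|/2$.

Let $Z=2^rL$, and let $\bar Z$ be its image modulo $a$. As $Z\subseteq[-2^ra,2^ra]$, we have $|\bar Z|\ge\nu/2^{r+2}$. The set $\bar Z$ is symmetric, contains 0 and generates $\mathbb Z_a$. We claim that
$$|k\bar Z|\ge\min(a,\ k|\bar Z|/3).$$
Indeed, if $k\bar Z\ne\mathbb Z_a$, the Cayley graph of $\bar Z$ has vertices at all distances up to $k$ from 0. Take one at each of the distances $0,3,6,\ldots$ below $k$. Their closed neighborhoods are disjoint subsets of $k\bar Z$, each of size $|\bar Z|$.

The set $(j+1)Z$ contains $jZ$. It also contains $u+a$ for the largest element $u$ of $jZ$ in each class modulo $a$. Thus $|(j+1)Z|\ge|jZ|+|j\bar Z|$. Summing over $j\in[k,2k-1]$ gives
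$$|2kZ|\ \ge\ \min\Big(ka,\ \frac{k^2\nu}{3\cdot2^{r+2}}\Big).$$
This exceeds $2|S|$ for some $k=O\big(\max(1,\ |S|/a,\ \sqrt{|S|/\nu})\big)$. Then some $u\in2kZ$ has $\lambda(u)>|S|/2$. It is a sum of $2^{r+1}k$ elements of $L$, so one of these has $\lambda(s)>|S|/(2^{r+2}k)$. □

We now build several dense sets of subset sums and add them using Lemma 1, following the plan of Conlon, Fox and Pham [7]. In our setting, every switch that we take changes the steps available afterwards.

**Lemma 5.** *There is a positive integer $T=O(\Delta\log\Delta)$ with the following property. Let $F$ be an $(r,\Delta)$-function such that every restriction of at most $T$ variables has modulus 1. Then there are a set $W$ of at most $T$ variables and assignments $\rho_0,\ldots,\rho_a$ to $W$ such that*
$$F|_{\rho_j}=F|_{\rho_0}+j\qquad(0\le j\le a),$$
*where $a$ is the largest step of $F|_{\rho_0}$.*

*Proof.* We keep a current restriction $H$, initially $F$. To *extract* a nonzero step $s$ of $H$, we take the switch of Lemma 3 and replace $H$ by $H|_{\rho,\,X_i=\alpha}$. Each switch identity holds for all values of the variables that were still free when it was found. So, after extracting $s_1,\ldots,s_m$, we can add any subset sum of these numbers to $H$ by resetting the corresponding switch variables.

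*Types.* Let $L$ be the set of steps of $H$, $a=\max L$ and $\nu=|2^rL|$. The *type* of $H$ is the pair $(A,V)$ of powers of two with $A\le a<2A$ and $V\le\nu<2V$. As long as $g(H)=1$, we have
$$1\le A\le\Delta,\qquad 2\le V\le2^{r+2}A.$$
Each type builds its own sequence of *blocks*, and is *complete* once it has finished $b=2\lceil12/c\rceil$ of them. If the type of $H$ is complete, we stop. Otherwise we make one extraction for the current block of that type, and recompute the type.

*Blocks.* For the type $(A,V)$ let $k=\lceil C'(\log V+A/V)\rceil$, where $C'$ is a large constant. A block starts with $S=\{0\}$. Extracting $s$ for it replaces $S$ by $S\cup(S+s)$. Its first $2k$ steps are chosen by Lemma 4, so each increases $|S|$ by at least $c\min(|S|,\sqrt{V|S|},A)$. There are three cases.

*Case 1: $|S|\le V$.* Then $|S|$ grows by a factor of at least $1+c/2^{r+2}$. This happens $O(\log V)$ times.

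*Case 2: $V<|S|<A^2/V$.* Then $|S|$ grows by at least $c\sqrt{V|S|}$, so $\sqrt{|S|}$ grows by at least $c\sqrt V/3$. This happens $O(1+A/V)$ times.

*Case 3: $|S|>V$ and $|S|\ge A^2/V$.* Then $|S|\ge A$ and $\sqrt{V|S|}\ge A$, so $|S|$ grows by at least $cA$.

Choose $C'$ so that Cases 1 and 2 together occur at most $k$ times, $ck\ge4$, and $k\ge\log(8/c)$. After $2k$ extractions, $S$ has at least $ckA$ elements and diameter at most $4kA$. Hence $\gcd S\le8/c$. While $\gcd S>1$, the next extraction for this block takes a step not divisible by $\gcd S$. Such a step exists because $g(H)=1$, and it at least halves the gcd. The block is finished when the gcd is 1.

A finished block has used at most $3k$ extractions. Its set contains 0, has gcd 1, has at least $ckA\ge4A$ elements, and has diameter at most $6kA$. Apply Lemma 1 to translates of the $b$ sets of a complete type. Their sum contains more than $2A$ consecutive integers.

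*Number of variables.* By Lemma 3, the type $(A,V)$ uses at most $3kb\cdot O(V)=O(A+V\log V)$ variables. Summing over the possible $V$ gives $O(A\log2A)$, and summing over $A$ gives $O(\Delta\log\Delta)$. Let $T$ be this bound. By induction on the extractions, no more than $T$ variables are ever fixed, and so $g(H)=1$ throughout.

The procedure therefore stops at a function $H$ whose type is complete. Its largest step is $a<2A$, and the subset sums contain $a+1$ consecutive integers. These give $\rho_0,\ldots,\rho_a$. □

### 3.6 Total cost

Fixing variables may create a common divisor, which would stop the procedure. We prevent this by first fixing some variables to their reference values. This is a nonlinear form of the removal of almost divisors in dense subset sum [13]. Call $F$ *stable* if every restriction of at most $T$ variables has modulus $g(F)$. Constant functions are stable. Put $J=r(r+\lceil\log\Delta\rceil)$.

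**Lemma 6.** *Every $(r,\Delta)$-function becomes stable after a suitable set $U$ of at most $JT$ variables is fixed to 0.*

*Proof.* For the current function $F$ and $j\in[1,r]$, let $G_j$ be the gcd of the coefficients $\hat F(M)$ with $|M|\ge j$. Then $G_1=g(F)$. Fixing variables to 0 replaces each $G_j$ by a multiple of itself.

Suppose an assignment $\rho$ to a set $W$ of at most $T$ variables gives $g'=g(F|_\rho)\ne G_1$. As $g'$ is a multiple of $G_1$, it does not divide $G_1$. Let $j$ be the largest index for which $g'$ does not divide $G_j$.

Consider a monomial $M$ of size $j$ that avoids $W$. Its coefficient in $F|_\rho$ is divisible by $g'$, by Lemma 2. That coefficient equals $\hat F(M)$ plus coefficients of larger monomials of $F$, and these are divisible by $g'$. So $g'$ divides $\hat F(M)$.

Now discard $\rho$ and fix $W$ to 0. The new $G_j$ is divisible by $g'$, so it has at least doubled or has changed to 0. A nonzero $G_j$ is at most $2^{r-1}\Delta$. Hence this can happen at most $J$ times in all. □

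*Proof of Theorem 1.* Let $f$ be an $(r,\Delta)$-function and put $K=(J+1)T\Delta=O(\Delta^2\log^2\Delta)$. Given a value $f(z)$, take $z$ as the reference assignment. Let $U$ and the stable restriction $F$ be given by Lemma 6. If $F$ is constant, all values of $f$ are within $JT\Delta<K$ of that constant. Then $[\min f+K,\max f-K]$ is empty and we take $g=1$.

Otherwise let $g=g(F)\in[1,\Delta]$. By Lemma 2, $(F-f(z))/g$ is an $(r,\Delta)$-function, and Lemma 5 applies to it. We obtain $W$ and $\rho_0,\ldots,\rho_a$ such that
$$F|_{\rho_j}=H+jg\qquad(0\le j\le a),$$
where $H=F|_{\rho_0}$ has all steps at most $ag$.

Let $t\equiv f(z)\pmod g$, and let $x,y$ be assignments with $f(x)+K\le t\le f(y)-K$. Let $\bar x,\bar y$ be their parts outside $U\cup W$. Overwriting $U\cup W$ changes the cost by at most $K$, so $H(\bar x)\le t\le H(\bar y)$. Walk from $\bar x$ to $\bar y$, changing the variables in order. Let $w$ be the last point with $H(w)\le t$. Then $t-H(w)=jg$ for some $j\in[0,a]$, and $F|_{\rho_j}(w)=t$. □

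**Corollary 1.** *Let $f$ be an $(r,\Delta)$-function. Suppose that no assignment to at most $T$ variables makes $f$ constant modulo a prime. Then $f$ attains every integer in $[\min f+K',\max f-K']$, where $K'=T\Delta=O(\Delta^2\log\Delta)$.*

*Proof.* The function is stable with modulus 1, so we may take $U=\emptyset$ above. □

**Corollary 2.** *There is $K=O(\Delta^2\log^2\Delta)$ such that every graph with maximum degree at most $\Delta$, $m$ edges and maximum cut $\mu$ has*

1. *an induced subgraph with exactly $t$ edges for every $t\in[K,m-K]$;*
2. *a cut of size $t$ for every even $t\in[K,\mu-K]$, and for every odd such $t$ if some vertex has odd degree.*

*Proof.* If the interval is nonempty, then $m\ge2K>|U|\Delta$, so some edge avoids $U$. Its monomial has coefficient $\pm1$ in the first case and $\pm2$ in the second. By Lemma 2, $g$ divides this coefficient. For cuts, let $z$ be the empty cut, or the cut around one vertex of odd degree. □

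### 3.7 Hard constraints

Let $\Gamma$ be a finite set of relations over a finite domain $D$. Restrictions on the domains count as unary hard constraints, and a constraint may repeat a variable.

Two maps $\varphi,\psi:D^2\to D$ are *adjacent* if the following holds for every $Q\in\Gamma$, of arity $k$ say. For all tuples $u,v\in Q$ and all $\chi_1,\ldots,\chi_k\in\{\varphi,\psi\}$,
$$(\chi_1(u_1,v_1),\ldots,\chi_k(u_k,v_k))\in Q.\tag{2}$$
The language $\Gamma$ is *linked* if a sequence of adjacent maps joins the projections $\pi_1$ and $\pi_2$.

This condition is due to Larose, Loten and Tardif [14], who used it to study first-order definable constraint satisfaction problems. Briceño, Bulatov, Dalmau and Larose [15] related it to the gluing of solutions. The interpolation used below comes from these works.

*Example 5.* Any language consisting of unary relations and of relations monotone in a common order is linked, by the sequence $\pi_1,\max,\pi_2$. □

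**Theorem 2.** *Consider networks whose hard constraints come from $\Gamma$, with each variable in at most $h$ of them.*

1. *If $\Gamma$ is linked, then for all $r,h$ there is a constant $C''$ such that the values of any $(r,\Delta)$-function on the solutions form a $(C''\Delta^2\log^2\Delta,\ C''\Delta)$-zipper.*
2. *If $\Gamma$ is not linked, there are $r,h$ with the following property. For all $K,m$ and every $E\subseteq[0,m]$, some such network has a cost set $S$ and an interval $[u,u+m]\subseteq[\min S+K,\max S-K]$ with $S\cap[u,u+m]=u+E$. Its soft constraints have arity at most $r$, and each variable occurs in at most one of them.*

*Proof. Linked languages.* Let $\pi_1=\varphi_0,\ldots,\varphi_\ell=\pi_2$ be a sequence of adjacent maps. Fix a solution $z$; if there is none, the claim is vacuous. We measure distance in the graph that joins variables sharing a hard constraint.

For $x\in D^n$, let $\delta_i$ be the distance from $X_i$ to the nearest variable of a hard constraint violated by $x$, truncated at $\ell$. Define
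$$\Psi(x)_i=\varphi_{\delta_i}(z_i,x_i).$$
On a constraint violated by $x$, $\Psi(x)$ agrees with $z$. On any other constraint, the $\delta_i$ take at most two consecutive values, so (2) applies. Hence $\Psi(x)$ is a solution. If $x$ is itself a solution, then $\Psi(x)=x$.

The entry $\Psi(x)_i$ depends only on variables within distance $\ell$ of $X_i$. There are at most $\beta=\beta(\Gamma,h)$ of these. So, for an $(r,\Delta)$-function $f$, the composition $f\circ\Psi$ is a $(\beta r,\beta\Delta)$-function. Its values are exactly the costs of the solutions, and Theorem 1 applies.

*Other languages.* A *cell* is a group of variables indexed by $D^2$, so an assignment to it is a map $D^2\to D$. By (2), adjacency of two cells is a conjunction of boundedly many constraints from $\Gamma$. Give a cell color 0 if a sequence of adjacent maps joins its map to $\pi_1$, and color 1 otherwise.

Take a chain of cells and require consecutive cells to be adjacent. In every solution, all its cells have the same color. Both colors occur, since all cells may equal $\pi_1$ or all may equal $\pi_2$. A chain therefore acts as a Boolean variable with as many copies as we need. Any family of unary and binary Boolean soft constraints can be simulated by giving each occurrence of a variable its own cell. The arity is at most $2|D|^2$, and $h$ depends only on $\Gamma$.

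Up to an additive constant, such families express every integer quadratic polynomial in Boolean variables. Let
$$P=\sum_{e\in E}e\,Y_e+(m+1)\Big(\sum_{e\in E}Y_e-1\Big)^2.$$
Then $P\ge0$, and its values in $[0,m]$ form exactly the set $E$. Take $\Lambda>\max P+m+K$ and two new Boolean variables $Y',Y''$. The cost $P+\Lambda(Y'+Y'')$ has the required property with $u=\Lambda$. □

The same method handles some hard constraints of unbounded arity, including permutations.

**Corollary 3.** *Let $f$ be an $(r,\Delta)$-function on $D^n$. Its values on the assignments that use each element of $D$ a prescribed number of times form an $(O_r(\Delta^2\log^2\Delta),\ 2\Delta)$-zipper.*

*Proof.* Let $z$ be such an assignment, and let $x,y$ be ones of least and greatest cost. Every permutation is a product of two involutions. So two layers of disjoint swaps take $z$ to $x$, and two other layers take $z$ to $y$. Place the four layers in sequence, give each swap a bit that turns it on, and let $\Psi$ apply the selected swaps to $z$. The image of $\Psi$ respects the prescribed numbers and contains $x$, $y$ and $z$.

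Each output position depends on at most $1+2+4+8$ bits, and changing one bit changes at most two positions. Apply Theorem 1 to the $(15r,2\Delta)$-function $f\circ\Psi$. □

## 4 Supports and domain consistency

### 4.1 Finding a support on an arbitrary network

Computing the extreme costs is NP-hard in general. The construction needs only two assignments whose costs lie on either side of the target.

**Theorem 3.** *Fix $r$, and let $K$ be as in the proof of Theorem 1. There is an algorithm that takes an $(r,\Delta)$-function $f$, given by tables for its terms, and assignments $x,y,z$, and computes a number $g\in[1,\Delta]$. For every $t\equiv f(z)\pmod g$ in $[f(x)+K,f(y)-K]$, it then finds an assignment of cost $t$. It never errs, and its expected time is polynomial in the input size and $\Delta$. For $r\le2$ it is deterministic.*

*Proof.* Run the procedure of Lemma 5 on the current function $F$, shifted and divided by its modulus. If it meets a restriction whose modulus is not 1, fix the variables used so far to their values in $z$ and restart. Moduli can be computed from coefficients. By the proof of Lemma 6, there are at most $J$ restarts. If $F$ becomes constant, return $g=1$.

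We must avoid computing all steps of the current restriction $H$. The proof of Lemma 5 assumes no relation between the sets $L$ used at different times. It works for any set $L=-L$ of steps with $0\in L$ and $\gcd L=1$, provided that each nonzero member has a switch of size at most $r^22^r|2^rL|$. The final walk also needs $\max L$ to bound the steps along it.

Start with the steps along that walk, the steps between assignments with at most $r$ nonzero variables, and their negatives. By the proof of Lemma 2, their gcd is $g(H)$. Store a witnessing pair of assignments with each step.

For each member of $L$, run the construction of Lemma 3. In each round, sample $Y_2,\ldots,Y_e$ until at least $m/2^r$ of the $w_k$ are nonzero. The expected fraction is at least $2^{1-e}\ge2^{2-r}$, so a trial succeeds with probability at least $2^{-r}$. No sampling is needed when $e=1$. Add to $L$ the values of $h$ that occur in (1) as $Y_1$ runs through its increasing sequence, together with their negatives. This ensures that $m\le2^r|2^rL|$.

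Process the new members in the same way. Since $L\subseteq[-\Delta,\Delta]$, at most $2\Delta+1$ members are processed. All sets of subset sums lie in $[-T\Delta,T\Delta]$ and can be stored explicitly. □

### 4.2 Deciding a cost between two solutions

In the rest of this section, $\Gamma$, $r$, $h$ and $\Delta$ are fixed. Soft constraints have arity at most $r$. Each variable occurs in at most $h$ hard and at most $\Delta$ soft constraints, and $f$ counts the violations.

The *interpolation problem with margin $K$* takes a network, two solutions $x,y$, and an integer $t\in[f(x)+K,f(y)-K]$. It asks whether some solution has cost $t$.

**Theorem 4.** *If $\Gamma$ is linked, then for all $r,h,\Delta$ there is a margin for which interpolation takes polynomial time. Otherwise there are $r,h,\Delta$ for which it is NP-complete with every fixed margin.*

*Proof.* Suppose $\Gamma$ is linked. By Theorem 2, the cost set is a $(K,q)$-zipper for constants $K,q$. Let $p=\mathrm{lcm}(1,\ldots,q)$. Then $t$ is attained if and only if $f\circ\Psi$ takes some value congruent to $t$ modulo $p$. Here $\Psi$ is built from the solution $x$.

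Each variable shares a term of $f\circ\Psi$ with fewer than $b$ others, for some constant $b$. An assignment with at least $pb$ nonzero variables therefore has $p$ of them that pairwise share no term. The effects of resetting these to 0 add up. Among any $p$ integers, some nonempty subset sums to 0 modulo $p$. So every attainable residue is attained with fewer than $pb$ nonzero variables, and we can enumerate these assignments.

Suppose $\Gamma$ is not linked. Deciding whether a graph has a cut of size exactly $t'$ is NP-complete. Indeed, a graph with $m$ edges has a cut of size at least $k$ if and only if, after adding $m$ isolated edges, it has one of size exactly $k+m$. In the proof of Theorem 2, take $P$ to be the cut size, and take $\Lambda$ to be the number of edges plus $K+1$. Solutions of cost 0 and $2\Lambda$ are known. The cost $\Lambda+t'$ is attained if and only if the required cut exists. □

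### 4.3 Domain consistency on networks of bounded width

**Corollary 4.** *Suppose that $\Gamma$ is linked and contains all unary relations. Given a tree decomposition of the hard and soft constraints with fixed width and $O(n)$ bags, DC on* NETCOUNT *can be enforced in $O(n)$ time.*

*Proof.* Setting $X_i=v$ adds one hard constraint. So the cost set of every variable-value pair is a $(K,q)$-zipper, for constants $K,q$. Let $p=\mathrm{lcm}(1,\ldots,q)$. The *summary* of a set consists of its elements within $K+p$ of its minimum or maximum.

For arbitrary finite sets, the summaries of $S\cup S'$ and $S+S'$ can be computed from those of $S$ and $S'$ in constant time. The usual two passes over the decomposition use only these two operations. They therefore compute the summaries of all the cost sets in $O(n)$ time.

A $(K,q)$-zipper has period $p$ between its margins, so its summary determines it. We may assume $D(N)\subseteq[0,\Delta n]$. Precompute prefix counts of $D(N)$ in each class modulo $p$, as is done for $p=2$ in [1]. Each cost set can then be tested against $D(N)$ in constant time. The cost set of the whole network prunes $D(N)$. □

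## 5 Conclusions

The zipper structure of SEQBIN extends to soft constraints of bounded arity on any network. If one variable changes the cost by at most $\Delta$, the cost set is a union of residue classes outside a margin of $O_r(\Delta^2\log^2\Delta)$. A margin of order $\Delta^2$ is already needed for linear costs. With boundedly many hard constraints per variable, the structure survives exactly for the linked languages. Every other finite language can produce any finite pattern of holes, arbitrarily far from the extremes. We leave open whether the logarithmic factor can be removed.
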